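# Non-Coherent Over-the-Air Parameter Aggregation Without Range Feedback: Layered Numerals and the Optimal Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-coherent over-the-air computation (OAC) of an average when neither the location nor the spread of the values is known in advance. Each of $K$ edge devices holds a number with $D$ numerals and transmits once over $N$ Rayleigh-fading subcarriers to a server with $R$ antennas. The error is measured relative to the spread of the values, as the aggregation of model parameters requires. We propose a scheme that places many numerals on the same subcarrier and silences those on which the devices agree, although no device knows which they are. Its normalized mean squared error (MSE) is

$$O\left(\frac1{NR}\left(\frac{D}{\ln(1+\Gamma)}+\ln D\right)\right),$$

where $\Gamma$ is the total signal-to-noise ratio (SNR), provided that $N$ and $\Gamma/\ln N$ exceed a polynomial in $RD$. With sufficiently many devices at a given $\Gamma$, we prove a matching lower bound for all encoders and decoders. At a fixed per-device SNR, the optimal many-device error floor is $\Theta(\ln D/(NR))$. Schemes that dedicate each subcarrier to one numeral have a floor of $\Omega(D/(NR))$.

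## I. Introduction

OAC uses the superposition of simultaneous transmissions to compute a function of distributed data [2]. Non-coherent OAC needs no channel state information (CSI), which makes it attractive for federated edge learning (FEEL). In [1], Şahin obtains a digital non-coherent scheme from balanced number systems. Each edge device (ED) activates subcarriers according to its numerals, and the edge server (ES) averages the numerals by measuring energies.

Two difficulties remain in [1]. First, the quantizer range must follow the gradients, which is arranged by a feedback loop called adaptive absolute maximum (AAM). Second, the scheme is reported to perform poorly when it aggregates model parameters instead of gradients, and this use is left as an open question. The variance formula in [1] points to a common cause. Fading perturbs the leading numeral even when all EDs agree on it, so the error scales with the full range. Local model parameters, however, tend to be close to each other and far from zero.

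A common reference and a common scale would remove the problem, but both must be distributed to the EDs. We ask what can be achieved without them: how small can the error be relative to the *disagreement* among the EDs, in one transmission? The first disagreeing numeral can be at any of $D$ positions, so one might expect to lose a factor $D$. We show that the loss can be as small as $\ln D$, and no smaller.

### A. Related Work

*1) Over-the-air computation:* Energy-based averaging is developed in [3]. Dahl, Chen, and Larsson [4] unify the affine energy mappings and introduce a segmented one, and Chen and Bozorgasl [5] analyze paired energies. The errors of these methods scale with the range or the magnitude of the values. The digital schemes in [7], [8] slice the values into digits or lattice layers and rely on coherent reception.

The closest adaptation result is due to Azimi-Abarghouyi [6]. For Bernoulli activation designs and unbiased estimators, an unknown magnitude of the sum costs a factor proportional to the number of octaves covered. That result does not treat the spread around an unknown location, or general encoders.

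*2) Distributed mean estimation:* For orthogonal bit pipes, errors that depend on the distance between the inputs are obtained in [9], [10]. Cai and Wei [11] show that adapting to an unknown Gaussian variance without interaction costs each machine a number of bits linear in the number of scales. Lau and Scarlett [12] and Miao [13] remove interaction when only the location is unknown. As in those two works, our receiver first localizes the data and then reinterprets measurements that were chosen in advance.

We also borrow the ideas of shifted grids [14], count sketches [15], multiplicative cascades [16], binary-indexed positions [17], and telescoping estimators [18]. The averaging over dyadic lags in our converse follows an idea from selective prediction [19], [20].

### B. Contributions

**Layered numerals:** We construct a scheme with identical encoders whose MSE is $O(\Lambda/(NR))$ times the squared spread for every input (Theorem 1), where

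$$\Lambda\triangleq\frac{D}{\ln(1+\Gamma)}+\ln D. \tag{1}$$

**A matching converse:** We show that both terms of (1) are necessary in large networks (Theorem 2). The bound allows ED-specific randomized encoders and biased nonlinear decoders.

**Suboptimality of numeral-wise transmission:** If every subcarrier carries one numeral, as in [1], the factor is at least of order $D$ for every decoder and SNR.

*Organization:* Section II gives the model. Section III presents the scheme, Section IV gives the converse, and Section V concludes. Proofs are in the appendices.

*Notation:* The symbols $c,C$ denote positive absolute constants that may change between occurrences. The indicator of $A$ is $\mathbb I_A$, and the uniform distribution on $A$ is $\mathcal U_A$. For a signed measure $\mu$, we write $\mu(f)=\sum_y\mu(y)f(y)$.

## II. Preliminaries and System Model

### A. Signal Model

The $k$th ED holds $x_k\in\mathcal X=\{0,\dots,3^D-1\}$, where $D\ge2$. On subcarrier $n\in\{1,\dots,N\}$, it sends a symbol $t_{k,n}$ with power $p_{k,n}(x_k)=|t_{k,n}|^2\le P$. The encoders may depend on a random seed that is independent of the data and known to the ES. For the converse, any private randomness can be included in the seed.

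The ES receives

$$\mathbf r_n=\sum_{k=1}^K\mathbf h_{k,n}t_{k,n}+\mathbf z_n,$$

where all $\mathbf h_{k,n}$ and $\mathbf z_n$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_R)$ vectors unknown to every node. Given the data and the seed, the received vectors are independent, and

$$\mathbf r_n\sim\mathcal{CN}(\mathbf 0,S_n\mathbf I_R),\qquad S_n=1+\sum_kp_{k,n}(x_k). \tag{2}$$

The per-ED SNR is $P$, and the total SNR is $\Gamma=KP$.

### B. Computation Model

Let $\bar x=\frac1K\sum_kx_k$, and define the *spread* as $\Delta=1+\max_kx_k-\min_kx_k$. A scheme with output $\hat v$ has the normalized MSE

$$\mathrm{NMSE}\triangleq\max_{x\in\mathcal X^K}\frac{\mathbb E[(\hat v-\bar x)^2]}{\Delta^2},$$

where the expectation is over the seed, the fading, and the noise.

A scheme is *numeral-wise* if, for every seed and every $n$, there is a position $i$ such that all $p_{k,n}(x)$ depend on $x$ only through its $i$th ternary digit. The base-3 transmitter of [1] is numeral-wise, with any repetition and power allocation.

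### C. Balanced and Unbalanced Number Systems

Let $J=2^m$ be the smallest power of two with $J\ge D+1$, so that $J\le2D$. For an offset $o\in\{0,(3^J-1)/2\}$, write

$$y=x+o=\sum_{i=1}^Jd_i(y)3^{J-i},\qquad d_i(y)\in\{0,1,2\}.$$

The first offset gives the ordinary ternary system. For the second, the numbers $d_i-1$ are the balanced numerals of $x$.

A *level-$j$ cell* is the set of all $y$ with given first $j$ digits. It consists of $3^{J-j}$ consecutive integers. We also write $A_{i,b}=\{y:d_i(y)=b\}$.

**Lemma 1.** *In at least one of the two systems, all $K$ values lie in one cell of size at most $6\Delta$.*

**Example 1.** Let $J=4$. The neighbors $8$ and $9$ have ordinary digits $0022$ and $0100$, which are separated by a carry. With the offset $40$, they become $1210$ and $1211$.

## III. Proposed OAC Scheme

### A. Key Observation

Suppose that successive numerals are superposed on one subcarrier, each with half the power of its predecessor. If the numerals on which all EDs agree were absent, the first disagreeing numeral would dominate the received energy. Since the fading noise is multiplicative, that numeral could then be measured accurately wherever it is located. We remove the agreed numerals by random gating.

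A *gate at position $a$* is a random function that is constant on each level-$a$ cell. Independently across cells, it equals $4$ with probability $1/4$ and $0$ otherwise. Thus it has mean one.

Let $\lceil i\rceil_s=2^s\lceil i/2^s\rceil$. For $s\in\{0,\dots,m\}$, the *anchors of order $s$* are the multiples of $2^s$ in $\{1,\dots,J\}$. A *layer* of order $s$ with anchor $a$ is a product of independent gates at the positions

$$a=\lceil a\rceil_s\le\lceil a\rceil_{s+1}\le\dots\le\lceil a\rceil_m=J.$$

A layer has mean one at every point and is at most $4^{m+1}=4J^2$.

**Example 2.** For $J=16$, the order-0 layer with anchor 5 has gates at $5,6,8,8,16$. Deleting its first gate gives an order-1 layer with anchor 6.

**Lemma 2.** *Let $I$ be a level-$j$ cell with $j<J$. Take one layer of order $s$ for each anchor $a\le j$ of that order. With probability at least $1/2$, all these layers vanish on $I$.*

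Gating creates a new difficulty: if many EDs share a cell that survives, the energy has a large spike. We discard such outcomes and cancel the resulting bias exactly with layers of higher order.

Fix $A=A_{i,b}$ and a probability distribution $\tilde\mu$. Let $\xi_0,\dots,\xi_m$ be independent gates at $\lceil i\rceil_0,\dots,\lceil i\rceil_m$, and let $\zeta$ be independent and uniform on $\{0,2\}$. For $0\le s\le m+1$, define

$$T_s=\mathbb I_A\prod_{s'=s}^m\xi_{s'},\qquad \mathcal E_s=\{\tilde\mu(T_{s'})\le2\text{ for all }s'\ge s\},\qquad \psi_s=\frac{\mathbb I_{\mathcal E_s}}{\Pr(\mathcal E_s)}.$$

Set $g_s=\psi_{s+1}-\psi_s$ for $0\le s\le m$. With an additional index $*$, set $T_*=\zeta T_0$ and $g_*=(\zeta-1)\psi_0$. Let $\mathcal S=\{*,0,\dots,m\}$.

**Lemma 3.** *For $s\in\mathcal S$, we have $\mathbb E[g_s]=0$, $|g_s|\le2$, and $\tilde\mu(T_s)\le8$ whenever $g_s\ne0$. Moreover,*

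$$\sum_{s\in\mathcal S}\mathbb E[g_s^2]\le3,\qquad \sum_{s\in\mathcal S}\mathbb E[g_sT_s(y)]=\mathbb I_A(y)\quad\text{for every }y. \tag{3}$$

Lemmas 1–3 are proved in Appendix A. The $m+1$ orders needed in (3) account for the term $\ln D$ in (1).

### B. Edge Device – Transmitter

All EDs use the same encoder. The following three parts are sent for each of the two number systems. Every subcarrier uses fresh randomness from the seed. Let $N_1=\lfloor N/(16J)\rfloor$.

*Part 1.* Each set $A_{i,b}$ is assigned $N_1$ subcarriers, on which an ED transmits with power $P\,\mathbb I_{A_{i,b}}(y)$. This is essentially the mapping of [1].

*Part 2.* Each level $a\in\{1,\dots,J\}$ is assigned $N_1$ subcarriers. On each of them, every level-$a$ cell $V$ has an independent fair bit $b_V$. An ED in $V$ transmits with power $Pb_V$.

*Part 3.* Let $L=\min\{J,\lfloor\frac12\log_2\Gamma\rfloor\}$. For each order $s$, split its anchors into $\lceil J/(2^sL)\rceil$ runs of at most $L$ consecutive anchors $a_1<a_2<\cdots$. Each run defines a *plain type* of subcarrier, with the profile

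$$f(y)=\sum_\ell2^{-\ell}q_\ell(y), \tag{4}$$

where the $q_\ell$ are independent layers of order $s$ with anchors $a_\ell$. Each run of order 0 and each $b\in\{1,2\}$ also define a *marked type*, with

$$f(y)=\sum_\ell2^{-\ell}\zeta_\ell\,\mathbb I_{A_{a_\ell,b}}(y)\,q_\ell(y), \tag{5}$$

where the $\zeta_\ell$ are independent and uniform on $\{0,2\}$. In both cases $0\le f\le8J^2$, and an ED transmits with power $Pf(y)/(8J^2)$.

The number of types is

$$G\le4J/L+m+3\le C\Lambda. \tag{6}$$

Each type is assigned $N_3=\lfloor N/(4G)\rfloor$ subcarriers. The scheme uses $2(4JN_1+GN_3)\le N$ subcarriers in total.

### C. Edge Server – Receiver

Let $\mu$ be the empirical distribution of the values $y_k$ in a given system. Set

$$\tau=\min\left\{1,\frac{\Gamma}{J\sqrt{NR}}\right\},\qquad \eta=\frac1{RJ^2m},\qquad \sigma=\frac{8J^2}{\Gamma},$$

and let $e_n=\|\mathbf r_n\|_2^2/R-1$.

*Step 1 (coarse masses).* The ES estimates $\mu(A_{i,b})$ by averaging $e_n/\Gamma$ over the corresponding subcarriers of Part 1. It estimates the mass of a cell $V$ by averaging $2(2b_V-1)e_n/\Gamma$ over the corresponding level of Part 2. We call these sets and cells the *test sets*.

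*Step 2 (localization).* A set $A_{i,b}$ is declared occupied if its estimate exceeds $\tau/(2\Gamma)$. Let $j\ge0$ be the largest index such that each of the positions $1,\dots,j$ has exactly one occupied digit. These digits define a cell $I$. The ES keeps the system with the larger $j$, breaking ties arbitrarily.

It then selects a probability distribution $\tilde\mu$ on $I$ that is within $2\eta$ of the estimate on every test set. If none exists, it outputs zero.

*Step 3 (averaging the numerals).* For each $i>j$ and $b\in\{1,2\}$, the ES applies Lemma 3 with $A_{i,b}$ and $\tilde\mu$. Each $s\in\mathcal S$ is assigned a *target*:

- For $0\le s\le m$, the target is the layer with anchor $\lceil i\rceil_s$ in the plain type of order $s$ that contains it.
- For $s=*$, the target is the term with anchor $i$ in the marked type for $b$ that contains it.

These $m+2$ types are distinct. Let $\mathcal N_s$ be the set of subcarriers of the type assigned to $s$. Since $\lceil\lceil i\rceil_s\rceil_{s'}=\lceil i\rceil_{s'}$ for $s'\ge s$, the target has exactly the gates needed to evaluate $T_s$ and $g_s$ on each of these subcarriers.

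If the target is the $\ell$th term of $f$, write

$$2^\ell f=T_s+W+W', \tag{7}$$

where $W$ collects the terms with anchors at most $j$, and $W'$ is the remainder. Define

$$\mathcal F=\{W=0\text{ on }I,\ \ \tilde\mu(W')\le2^{i-j+2}\},\qquad \gamma=\frac{2^\ell g_s\mathbb I_{\mathcal F}}{\Pr(\mathcal F)}.$$

Here the probability is over the randomness of Part 3, with $I$ and $\tilde\mu$ fixed. Appendix B shows that it is at least $1/4$. With $f_n$ and $\gamma_n$ denoting the realizations on subcarrier $n$, the ES computes

$$\hat\mu_{i,b}=\tilde\mu(A_{i,b})+\sum_{s\in\mathcal S}\frac1{N_3}\sum_{n\in\mathcal N_s}\gamma_n\big(\sigma e_n-\tilde\mu(f_n)\big). \tag{8}$$

The output $\hat v$ is the projection onto $[0,3^D-1]$ of

$$\min I-o+\sum_{i>j}3^{J-i}(\hat\mu_{i,1}+2\hat\mu_{i,2}). \tag{9}$$

### D. MSE Analysis

**Theorem 1.** *There are absolute constants $C_0,C$ such that, if*

$$N\ge C_0(RD)^7\quad\text{and}\quad\Gamma\ge C_0(RD)^7\ln N, \tag{10}$$

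*then the proposed scheme satisfies $\mathrm{NMSE}\le C\Lambda/(NR)$.*

The proof is given in Appendix B.

**Remark 1 (parameter aggregation).** Round real parameters $w_k\in[-v_{\max},v_{\max}]$ to a grid with step $\delta=2v_{\max}/(3^D-1)$. Theorem 1 gives

$$\mathbb E[(\hat w-\bar w)^2]\le\frac{C\Lambda}{NR}\Big(\max_kw_k-\min_kw_k+2\delta\Big)^2+\frac{\delta^2}2.$$

Suppose that the $w_k$ result from local gradient steps from a common model. Up to the resolution $\delta$, the error is then proportional to the learning rate, as it is for gradient aggregation. The magnitude of the model enters only through $D$. This answers the question of [1] at the level of the aggregation error, with a modified transmitter and receiver.

**Remark 2 (feedback).** Suppose that the ES may broadcast $o$ and $I$ after Part 1. The EDs can then send the power $P(y-\min I)/|I|$, clipped to $[0,P]$, on $N/2$ subcarriers. By (2) and (12) below, averaging the energies gives $\mathrm{NMSE}=O(1/(NR))$. Thus one broadcast, in the spirit of AAM, removes the factor $\Lambda$.

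## IV. Converse Analysis

We consider two large-network regimes. In the first, the total SNR is fixed. In the second, the per-ED SNR and the encoders are fixed while $K$ grows, as for the error floor in [1].

**Theorem 2.** *There are absolute constants $C_1,c>0$ such that the following hold for all $N,R\ge1$ and $D\ge2$.*

*(a) If $K\ge C_1NR(1+\Gamma)$, every scheme satisfies*

$$\mathrm{NMSE}\ge c\min\{1,\Lambda/(NR)\}.$$

*(b) Fix $P$ and an infinite sequence of encoders. For each $K$, use the first $K$ encoders with an arbitrary decoder. Then*

$$\liminf_{K\to\infty}\mathrm{NMSE}\ge c\min\{1,\ln D/(NR)\}.$$

*(c) For numeral-wise schemes, (a) and (b) hold with the right-hand side $c\min\{1,D/(NR)\}$.*

The proof is given in Appendix C. It follows the mean power of a subcarrier along a random sequence of nested cells. This sequence is a positive martingale. Its logarithm can fall by at most $\ln(1+\Gamma)$, which gives the first term of (1). Whatever the SNR, its sensitivities summed over all dyadic lags are bounded, which gives the second term.

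**Corollary 1.** *Under (10) and $K\ge C_1NR(1+\Gamma)$, the optimal NMSE is*

$$\Theta\left(\frac1{NR}\left(\frac D{\ln(1+\Gamma)}+\ln D\right)\right).$$

*For $N\ge C_0(RD)^7$ and any fixed $P>0$, the optimal error floor in the sense of Theorem 2(b) is $\Theta(\ln D/(NR))$.*

*Proof.* Combine Theorems 1 and 2. For the second statement, $L=J$ once $\Gamma\ge4^J$, so the proposed encoder no longer depends on $K$. ∎

## V. Concluding Remarks

Non-coherent OAC can make its error proportional to the disagreement among the EDs without CSI, a common reference, or range feedback. In large networks, the optimal price is $\Lambda$ up to constants. It decreases with the total SNR until it reaches $\ln D$, the doubly iterated logarithm of the ratio between range and resolution. Numeral-wise transmission pays an exponentially larger price.

The results are order statements for independently fading subcarriers. We have not optimized the polynomial in (10) or the complexity of the decoder, and we make no claim about practical block lengths. The converse does not cover encoders that are tuned to $K$ while the per-ED SNR exceeds the order $1/(NR)$. That regime remains open, as does replacing the spread with the empirical standard deviation.

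## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* The case $\Delta=1$ is trivial. Otherwise, let $i$ be the least integer with $3^i\ge2\Delta-1$. Then $3^i\le6\Delta$ and $i\le D+1\le J$.

Cells of size $3^i$ start at $x\equiv0$ in one system and at $x\equiv(3^i+1)/2$ in the other, modulo $3^i$. Starting points from different systems therefore differ by at least $(3^i-1)/2\ge\Delta-1$. The $\Delta-1$ consecutive integers $\min_kx_k+1,\dots,\max_kx_k$ cannot contain starting points of both systems. ∎

*Proof of Lemma 2.* Suppose that the layer with anchor $a\le j$ has exactly $r\ge1$ gates at positions at most $j$. These gates are constant on $I$, so the layer is nonzero somewhere on $I$ with probability at most $4^{-r}$.

Since $j<J$, we have $s+r\le m$ and $\lceil a\rceil_{s+r-1}\le j<\lceil a\rceil_{s+r}$. Split $\{1,\dots,J\}$ into consecutive blocks of length $2^{s+r}$. Then $a$ lies in the first half of the block that contains $j+1$. This half contains $2^{r-1}$ anchors. The failure probability is thus at most $\sum_{r\ge1}2^{r-1}4^{-r}=1/2$. ∎

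*Proof of Lemma 3.* As $s$ decreases from $m+1$, $\tilde\mu(T_s)$ is a nonnegative martingale that starts at $\tilde\mu(A)\le1$. The maximal inequality gives $\pi_s\triangleq\Pr(\mathcal E_s)\ge1/2$, and $\pi_{m+1}=1$. Hence $\mathbb E[\psi_s]=1$ and $0\le\psi_s\le2$, which give $\mathbb E[g_s]=0$ and $|g_s|\le2$.

For $0\le s\le m$, $g_s$ vanishes outside $\mathcal E_{s+1}$, and on this event $\tilde\mu(T_s)\le4\tilde\mu(T_{s+1})\le8$. Similarly, $g_*\ne0$ implies $\tilde\mu(T_*)\le4$.

Since $\mathcal E_s\subseteq\mathcal E_{s+1}$, we have $\mathbb E[g_s^2]=1/\pi_s-1/\pi_{s+1}$. Also $\mathbb E[g_*^2]=1/\pi_0$. The total is $2/\pi_0-1\le3$.

Finally, $\xi_s$ has mean one and is independent of $(\psi_{s+1},T_{s+1})$, so

$$\mathbb E[g_sT_s(y)]=\mathbb E[\psi_{s+1}T_{s+1}(y)]-\mathbb E[\psi_sT_s(y)].$$

Because $\mathbb E[\zeta(\zeta-1)]=1$, we also have $\mathbb E[g_*T_*(y)]=\mathbb E[\psi_0T_0(y)]$. The sum telescopes to $T_{m+1}(y)=\mathbb I_A(y)$. ∎

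## Appendix B: Proof of Theorem 1

Fix the input. We use Bernstein's inequality in the following form [21, Sec. 2.8]. If $Z_1,\dots,Z_n$ are i.i.d. and $\mathbb E[e^{|Z_1|/C}]\le2$, then their average deviates from its mean by more than $t\in(0,1]$ with probability at most $2e^{-cnt^2}$.

*1) The good event.* Let $\mathcal G$ be the event that, in both systems:

- every test-set estimate is within $\eta$ of the true mass;
- every $A_{i,b}$ of mass zero is declared unoccupied;
- every $A_{i,b}$ of mass at least $\tau/\Gamma$ is declared occupied.

The estimates of Step 1 are unbiased. Each summand is bounded in magnitude by $4Z+2$, where $Z$ is an average of $R$ unit exponentials. Each estimate therefore fails with probability at most $2e^{-cN_1\eta^2}$.

An occupancy test compares $(1+\Gamma\mu(A_{i,b}))Z'$ with $1+\tau/2$, where $Z'$ is an average of $N_1R$ unit exponentials. It behaves as required when $|Z'-1|\le\tau/5$, which fails with probability at most $2e^{-cN_1R\tau^2}$.

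By (10) and $m^2\le2J$,

$$N_1\eta^2\ge\frac{cN}{(RD)^6}\ge cC_0^{6/7}N^{1/7},\qquad N_1R\tau^2\ge c\min\left\{\frac NJ,\frac{\Gamma^2}{J^3}\right\}.$$

Both quantities exceed any prescribed multiple of $D+\ln N$ when $C_0$ is large. There are at most $C9^D$ tests, so

$$\Pr(\mathcal G^c)\le9^{-D}/(NR). \tag{11}$$

*2) Localization.* From now on, condition on an outcome of Parts 1 and 2 in $\mathcal G$. Part 3 is independent of this outcome.

A position on which all EDs agree has exactly one occupied digit, so Lemma 1 bounds $|I|$. Every unoccupied digit has mass below $\tau/\Gamma$. Hence

$$|I|\le6\Delta,\qquad \mu(I^c)\le\varepsilon\triangleq\frac{2J\tau}\Gamma\le\min\left\{\frac{2J}\Gamma,\frac2{\sqrt{NR}},\eta\right\}. \tag{12}$$

The distribution $\mu'=\mu(\cdot\mid I)$ is within $\varepsilon$ of $\mu$ in total variation. It is therefore feasible in Step 2, and $\tilde\mu$ exists. The signed measure $\nu=\mu'-\tilde\mu$ is supported on $I$, has total mass zero, and has magnitude at most $4\eta$ on every test set.

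*3) Unbiasedness.* Fix $i=j+u$ with $u\ge1$, and fix $b$ and $s$. In (7), at most $u-1$ terms with anchors greater than $j$ precede the target, since their anchors lie strictly between $j$ and $i$. The coefficients of all terms with anchors greater than $j$ therefore sum to at most

$$\sum_{r\le u-1}2^r=2^u. \tag{13}$$

It follows that $\mathbb E[\tilde\mu(W')]\le2^u$. Lemma 2 and Markov's inequality give $\Pr(\mathcal F)\ge1/2-1/4=1/4$.

All gates of the target are at positions at least $i$. Each of their cells thus lies either inside $A_{i,b}$ or outside it. The pair $(T_s,g_s)$ uses only the target's gate values inside $A_{i,b}$, together with its $\zeta$ if it is marked. The pair $(W,W')$ uses none of these variables. The two pairs are independent, and $\mathbb E[g_s]=0$, so

$$\mathbb E[\gamma f(y)]=\mathbb E[g_sT_s(y)]\quad\text{for every }y.$$

Given the seed, (2) shows that $\sigma e_n$ has mean $\mu(f_n)$ and variance $(\mu(f_n)+\sigma)^2/R$. By (3) and (8), we conclude that $\mathbb E[\hat\mu_{i,b}]=\mu(A_{i,b})$.

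*4) Variance.* The summands in (8) are independent. Writing $\rho=\mu(f)-\tilde\mu(f)$, we obtain

$$\operatorname{var}(\hat\mu_{i,b})\le\frac1{N_3}\sum_{s\in\mathcal S}\mathbb E\left[\gamma^2\left(3\rho^2+\frac2R\big(\tilde\mu(f)+\sigma\big)^2\right)\right]. \tag{14}$$

We have $2^\ell\le\sqrt\Gamma$, and hence $2^\ell\sigma\le1$ by (10). Whenever $\gamma\ne0$, Lemma 3 and the definition of $\mathcal F$ give

$$2^\ell\big(\tilde\mu(f)+\sigma\big)\le8+2^{u+2}+1\le9\cdot2^u.$$

By (3), the second terms in (14) therefore sum to at most $C4^u/R$.

For the first terms, let $q$ be a layer of order $s'$ with anchor $a$. Let $A'$ be either the whole space or $A_{a,b}$. If $y$ and $y'$ share a cell at exactly the first $r$ gates, then

$$\mathbb E[q(y)q(y')]=4^r=1+3\sum_{t=0}^{r-1}4^t.$$

Consequently,

$$\mathbb E[\nu(\mathbb I_{A'}q)^2]=\nu(A')^2+3\sum_{t=0}^{m-s'}4^t\sum_V\nu(V)^2\le16\eta^2+32J^2\eta,$$

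where $V$ ranges over the level-$\lceil a\rceil_{s'+t}$ cells in $A'$. Here we used $\sum_V\nu(V)^2\le4\eta\sum_V|\nu(V)|\le8\eta$. A factor $\zeta$ doubles this bound. By (13) and Minkowski's inequality,

$$\mathbb E[\nu(T_s+W')^2]\le96\cdot4^uJ^2\eta=\frac{96\cdot4^u}{Rm}.$$

On $\mathcal F$ we have $\nu(W)=0$, so

$$2^\ell\rho=\nu(T_s+W')+2^\ell(\mu-\mu')(f).$$

The square of the last term is at most $\Gamma(8J^2\varepsilon)^2\le256J^6/\Gamma\le C/(Rm)$. Since $|\gamma|\le8\cdot2^\ell\,\mathbb I_{\mathcal F}$, we obtain $\mathbb E[\gamma^2\rho^2]\le C4^u/(Rm)$. Summing over the $m+2$ indices gives

$$\operatorname{var}(\hat\mu_{i,b})\le\frac{C4^u}{N_3R}. \tag{15}$$

*5) Combining the numerals.* We have $3^{J-i}=3^{-u}|I|$. By (6), (12), (15), and Minkowski's inequality, the standard deviation of (9) is at most

$$\frac{C|I|}{\sqrt{N_3R}}\sum_{u\ge1}\left(\frac23\right)^u\le C\Delta\sqrt{\frac\Lambda{NR}}.$$

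Let $y^\circ$ be $y$ with its digits after position $j$ set to zero. The bias of (9) is $\sum_y\mu(y)(\min I-y^\circ)$. The summand vanishes for $y\in I$. Since $I$ contains the value of some ED, $|\min I-y^\circ|\le\Delta+|I|\le7\Delta$ on the support of $\mu$. The magnitude of the bias is thus at most $7\Delta\varepsilon\le14\Delta/\sqrt{NR}$.

The projection cannot increase the error, and it bounds the error by $3^D$ on $\mathcal G^c$. Together with (11), this proves the theorem. ∎

## Appendix C: Proof of Theorem 2

In this appendix, cells refer to the ordinary $D$-digit ternary representation of $\mathcal X$.

A *random instance with level $j$ and lag $h$*, where $h\ge1$ and $j+h\le D$, is a triple $(I,B,B')$. Here $I$ is a uniform level-$j$ cell, and $B$ and $B'$ are uniform level-$(j+h)$ cells in the first and the last third of $I$, respectively.

For $\lambda:\mathcal X\to(0,\infty)$, write $\lambda_V=\mathcal U_V(\lambda)$ and define the sensitivity

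$$\iota(\lambda)=\left(\frac{\lambda_B-\lambda_{B'}}{\lambda_I+\lambda_B+\lambda_{B'}}\right)^2\le1.$$

**Lemma 4.**

*(i) Let $h=1$, and let $j$ be uniform on $\{0,\dots,D-1\}$. If $1\le\lambda\le1+\Gamma$, then $\mathbb E[\iota]\le3\ln(1+\Gamma)/D$. If $\lambda$ depends on only one digit, then $\mathbb E[\iota]\le6/D$.*

*(ii) Let $t=\lfloor\log_2D\rfloor$. Let $h$ be uniform on $\{1,2,4,\dots,2^{t-1}\}$ and, given $h$, let $j$ be uniform on $\{0,\dots,D-h\}$. Then $\mathbb E[\iota]\le96/t$ for every $\lambda$.*

*Proof.* Let $I_j$ be the level-$j$ cell of a uniform point of $\mathcal X$. Put $I_j=I_0$ for $j<0$ and $I_j=I_D$ for $j>D$. Then $M_j=\lambda_{I_j}$ is a positive martingale. For a fixed $h$, define

$$X_j=\sqrt{M_{j+h}/M_j},\quad \phi_j=\min\{1,2X_j\},\quad \alpha_j=\mathbb E[(1-X_j)^2\mid I_j],\quad \beta_j=\mathbb E[\phi_j\mid I_j].$$

Since $\mathbb E[X_j^2\mid I_j]=1$, we have $\alpha_j=2\,\mathbb E[1-X_j\mid I_j]$.

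With $a=\sqrt{\lambda_B/\lambda_I}$ and $b=\sqrt{\lambda_{B'}/\lambda_I}$, we have $\iota=(a^2-b^2)^2/(1+a^2+b^2)^2$. The inequality $(a+b)^2\le\frac12(1+a^2+b^2)^2$ gives

$$\iota\le\tfrac12(a-b)^2\le(1-a)^2+(1-b)^2.$$

Also, $\iota\le\min\{1,\max(a,b)^4\}\le\min\{1,2a\}+\min\{1,2b\}$. Given $I_j=I$, the law of $I_{j+h}$ is a mixture that gives weight $1/3$ to each of the laws of $B$ and $B'$. For fixed $j$ and $h$, it follows that

$$\mathbb E[\iota]\le3\,\mathbb E[\min\{\alpha_j,\beta_j\}]. \tag{16}$$

(i) From $1-X\le-\ln X$, we get $\mathbb E[\alpha_j]\le\mathbb E[\ln M_j-\ln M_{j+1}]$. The sum over $j$ is at most $\ln(1+\Gamma)$. If $\lambda$ depends on one digit, at most one $\alpha_j$ is nonzero, and it is at most 2. Both claims follow from (16).

(ii) All sums over $j\in\mathbb Z$ below have finitely many nonzero terms. Let $\Psi(h)=\sum_j\mathbb E[1-X_j]$, so that $0\le\Psi(h)\le D+h$. Since $\sqrt{M_{j+2h}/M_j}=X_jX_{j+h}$ and $X_{j-h}$ is determined by $I_j$,

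$$\Psi(2h)-\Psi(h)=\sum_j\mathbb E[X_{j-h}(1-X_j)]=\frac12\sum_j\mathbb E[X_{j-h}\alpha_j]. \tag{17}$$

A minimum is at most a convex combination, so

$$\min\{\alpha_j,\beta_j\}\le\phi_{j-h}\alpha_j+(1-\phi_{j-h})\beta_j.$$

Because $\phi_j=1$ for all but finitely many $j$, we have $\sum_j(\phi_j-\phi_{j-h})=0$. Together with $1-\phi_j\le(1-X_j)^2$, this gives

$$\sum_j\mathbb E[(1-\phi_{j-h})\beta_j]=\sum_j\mathbb E[(1-\phi_{j-h})\phi_j]=\sum_j\mathbb E[\phi_{j-h}(1-\phi_j)]\le\sum_j\mathbb E[\phi_{j-h}\alpha_j].$$

Using $\phi_{j-h}\le2X_{j-h}$ and (17), we obtain

$$\sum_j\mathbb E[\min\{\alpha_j,\beta_j\}]\le8\big(\Psi(2h)-\Psi(h)\big).$$

The sum over the $t$ lags telescopes to at most $8\Psi(2^t)\le16D$. Each lag has at least $D/2$ admissible levels, so (16) gives $\mathbb E[\iota]\le96/t$. ∎

*Proof of Theorem 2.*

*1) Two hypotheses.* Let $K_0=\lfloor K/2\rfloor$ and

$$\lambda_n(x)=1+\sum_{k=K_0+1}^Kp_{k,n}(x)\in[1,1+\Gamma].$$

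Choose an instance distribution from Lemma 4 and a number $\kappa\in(0,1]$ such that $\mathbb E[\iota(\lambda_n)]\le\kappa$ for every $n$ and every seed. We can take:

- $\kappa\le C/\Lambda$ for (a), by using the better of (i) and (ii);
- $\kappa\le C/\ln D$ for (b), by (ii);
- $\kappa\le6/D$ for (c), by (i).

Define $\theta>0$ by $\theta^2=\min\{1/4,\,1/(800NR\kappa)\}$.

Draw the instance and the data independently of the seed. Given the instance, the values are independent. The first $K_0$ values have the law $\mathcal U_I$. Under the hypothesis $\pm$, the others have the law

$$\mu_\pm=\frac12\,\mathcal U_I+\frac{1\mp\theta}4\,\mathcal U_B+\frac{1\pm\theta}4\,\mathcal U_{B'}.$$

Reveal the seed, the instance, and the first $K_0$ values to the ES. Let $\mathbb P_\pm$ be the joint law of this information and the received vectors.

Set $H_n=\sum_{k\le K_0}p_{k,n}(x_k)$ and $U_n^\pm=\mu_\pm(\lambda_n)-1$. Define $\mathbb Q_\pm$ like $\mathbb P_\pm$, but with $S_n$ in (2) replaced by its conditional mean $\bar S_n^\pm=1+H_n+U_n^\pm$.

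*2) Divergences.* The relative entropy between $\mathcal{CN}(\mathbf 0,S\mathbf I_R)$ and $\mathcal{CN}(\mathbf 0,S'\mathbf I_R)$ is

$$R\left(\frac S{S'}-1-\ln\frac S{S'}\right)\le R\,\frac{(S-S')^2}{SS'}. \tag{18}$$

For $\lambda=\lambda_n$, we have $\bar S_n^\pm\ge(\lambda_I+\lambda_B+\lambda_{B'})/8$ and $\bar S_n^+-\bar S_n^-=\theta(\lambda_{B'}-\lambda_B)/2$. Therefore

$$\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)\le16NR\theta^2\kappa\le1/50.$$

Given the revealed information, $S_n\ge1+H_n$ and $\operatorname{var}(S_n)\le PU_n^\pm$. Convexity of relative entropy and (18) give

$$\mathrm{KL}(\mathbb P_\pm\|\mathbb Q_\pm)\le RP\sum_n\mathbb E\left[\min\left\{U_n^\pm,\frac1{1+H_n}\right\}\right]. \tag{19}$$

In the setting of (a), (19) is at most $NRP=NR\Gamma/K\le1/50$ when $C_1\ge50$.

In the setting of (b), fix the seed, the instance, and $n$. There are two cases.

- If $\sum_{k\ge1}\mathcal U_I(p_{k,n})$ converges, then $U_n^\pm\le|I|\sum_{k>K_0}\mathcal U_I(p_{k,n})\to0$.
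- If it diverges, the mean of $H_n$ tends to infinity and its variance is at most $P$ times its mean. Hence $H_n\to\infty$ in probability.

By bounded convergence, (19) tends to zero, so it is at most $1/50$ for large $K$.

In both settings, Pinsker's inequality and the triangle inequality bound the total variation between $\mathbb P_+$ and $\mathbb P_-$ by $0.3$.

*3) Estimation error.* Let $v_\pm$ be the conditional mean of $\bar x$ under the hypothesis $\pm$, given the revealed information. The means of $\mathcal U_B$ and $\mathcal U_{B'}$ differ by at least $|I|/3$, so $v_+-v_-\ge\theta|I|/12$.

Consider the test that selects whichever of $v_+$ and $v_-$ is closer to $\hat v$. Its two error probabilities sum to at least $0.7$. Thus

$$\frac12\sum_\pm\mathbb E_\pm\left[\frac{(\hat v-v_\pm)^2}{|I|^2}\right]\ge0.35\left(\frac\theta{24}\right)^2\ge\frac{\theta^2}{2000}.$$

All values lie in $I$, so $\Delta\le|I|$, and the conditional variance of $\bar x$ is at most $|I|^2/(4K)$. The left-hand side is therefore at most $2\,\mathrm{NMSE}+1/(2K)$. Hence

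$$\mathrm{NMSE}\ge\frac{\theta^2}{4000}-\frac1{4K}.$$

Since $\theta^2\ge1/(800NR)$, this is at least $\theta^2/8000$ when $K\ge C_1NR$ and $C_1$ is large. Substituting the three values of $\kappa$ proves (a), (b), and (c). ∎
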